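\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\ba}{\mathbf{a}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\spn}{span}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem*{assumption}{Assumptions}

\title{Sample-Optimal Exact Recovery in the \\ Cold Posterior Limit of ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Interpolating Information Criterion (IIC) assesses an overparameterized model through its cold posterior: the temperature of the likelihood is sent to zero, and then that of the prior. For regular models with Gaussian priors, this limit returns the minimum-norm interpolator. We show that for ReLU networks trained on the outputs of a smaller network, it is a different estimator. It recovers the teacher \emph{exactly}, from essentially the fewest samples with which any method could, however wide the student is. For almost every teacher in an open class containing networks of every depth, the sample size exceeds the information-theoretic minimum by an additive term that does not depend on the student or, for Gaussian inputs, on the input dimension. For random two-layer teachers with $k$ neurons in dimension $p$, where $\log p\lesssim k\lesssim p$, the excess is at most one sample. In that case the infinitely wide cold posterior is the usual Gaussian process, with constant error, up to $kp$ samples, and its error falls to $\mathcal{O}((\log k/k)^3)$ at sample $kp+1$. The zero-temperature and infinite-width limits therefore do not commute.
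\end{abstract}

\section{Introduction}

An overparameterized network can fit its training set in a continuum of ways, and any account of its performance needs a rule for choosing among them. The Bayesian rule is to condition a prior on a perfect fit. Hodgkinson, van der Heide, Salomone, Roosta and Mahoney \cite{iic,pac} make this precise with two temperatures, sending the likelihood temperature $\gamma$ to zero first and the prior temperature $\tau$ second. Under their regularity conditions, the posterior ends at the interpolator $\theta^\star$ that minimizes the regularizer, and the \emph{Interpolating Information Criterion} (IIC) measures the quality of that point. Their condition (F) requires the marginal likelihood to stay bounded as $\gamma\to0^+$. They remark that it is needed to keep the test error from being zero.

This remark invites the opposite question. Does the test error of a neural network actually vanish in this limit, and how many samples does that take? The natural setting is a wide \emph{student} network fitted to the outputs of a narrow \emph{teacher}. Buzaglo et al.\ \cite{buzaglo} proved that random interpolating classifiers with quantized weights generalize in this setting, with sample bounds that grow at least linearly in the student's width. Yoshida, Ishikawa and Imaizumi \cite{yoshida} obtained zero test error for random interpolators with analytic activations. Their bound for nonlinear networks is also linear in the student's width, and it does not cover ReLU networks, which can hide a bump between any finite set of inputs. In the mean-field scaling, Vaintrob and H\"anni \cite{vaintrob} obtained approximate learning from polynomially many samples at infinite width. In the standard scaling, width appears to be a real obstacle. At any fixed $\gamma$, the posterior of a wide network approaches that of a Gaussian process \cite{neal,hron}, which learns no features.

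We show that for ReLU networks the iterated limit of \cite{iic,pac} pays nothing for width, and is essentially optimal among all learning rules. Condition (F) fails as soon as the sample size exceeds the rank of the teacher's neural tangent kernel (NTK). The cold posterior then lives on the interpolators whose NTK has that same rank, and the regularizer only breaks ties among these. Our main result, Theorem~\ref{thm:deep}, shows that this recovers deep teachers exactly, within an additive constant of the sample size below which every estimator fails. Theorem~\ref{thm:shallow} reduces the constant to one for random two-layer teachers, whose width may be proportional to the input dimension. It also shows that this one sample takes the infinitely wide network from constant to vanishing error. By contrast, $\theta^\star$ can fail at any prescribed sample size (Proposition~\ref{prop:fail}).

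Several ingredients have precedents. In compressed sensing, noiseless recovery under priors with atoms succeeds at the dimension of the signal \cite{wu}. Here the prior is Gaussian, and the activation function creates the atoms. Inactive neurons were used to bound the free energy of overparameterized ReLU networks in \cite{nagayasu}. The Jacobian rank, path expansions and algebraic constraints on network outputs have been used to study identifiability and local recovery in \cite{grigsby,stock,bona,zhang,alexandr}. Our main technical step is a global rigidity statement that holds on a finite sample, against competitors of arbitrary width.

\section{Interpolating Regime}

Consider a ReLU network with inputs $x\in\R^p$ and hidden widths $h_1,\dots,h_H$,
\[
z^1=W_1x+b_1,\qquad z^{l+1}=W_{l+1}(z^l)_++b_{l+1},\qquad f(x,\theta)=z^{H+1}\in\R,
\]
where $\theta\in\R^d$ collects the weights and biases. The \emph{gate} of a hidden neuron at $x$ is $1$ if its preactivation is positive, in which case the neuron is \emph{active}, and $0$ otherwise. The labels are $y_i=g(x_i,\vartheta)$, where the teacher $g$ is a network of the same depth with widths $k_l\le h_l$ and parameters $\vartheta$. Everything in this section also applies when $H=1$ and both networks have no biases.

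Write $F(\theta)=(f(x_i,\theta))_{i=1}^n$ and $G(\vartheta)=(g(x_i,\vartheta))_{i=1}^n=y$. The empirical risk, the true risk and the set of interpolators are
\[
L_n(\theta)=\tfrac1n\|F(\theta)-y\|^2,\qquad L(\theta)=\E_x\big(f(x,\theta)-g(x,\vartheta)\big)^2,\qquad \M=F^{-1}(y),
\]
and $J=DF\,DF^\top$ is the empirical NTK. As in \cite{pac}, the posterior has two temperatures. We take a Gaussian prior with arbitrary layerwise precisions $\alpha_l>0$:
\begin{equation}\label{eq:post}
\rho_{\gamma,\tau}(\theta)\propto\exp\Big(-\frac{L_n(\theta)}{\gamma}-\frac{R(\theta)}{\tau}\Big),\qquad R(\theta)=\frac12\sum_{l=1}^{H+1}\alpha_l\big(\|W_l\|_F^2+\|b_l\|^2\big).
\end{equation}
The limit $\gamma\to0^+$ is well understood when $DF$ has full rank \cite{debortoli,iic}. For ReLU networks, however, the rank takes different values on different open sets.

\begin{definition}
A parameter $\theta$ is \emph{regular} if no hidden preactivation vanishes at a training input and $\rank DF$ is constant near $\theta$. Let $\Theta_r$ be the set of regular parameters of rank $r$, and let $\M_r=\M\cap\Theta_r$.
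\end{definition}

Each $\M_r$ is empty or a manifold of dimension $d-r$. Let $\mathcal{H}^{d-r}$ denote Hausdorff measure and $\det_+$ the product of the nonzero eigenvalues.

\begin{proposition}[Cold Limit]\label{prop:cold}
Fix nonzero inputs $x_1,\dots,x_n$. For almost every teacher $\vartheta$, with $r=\rank DG(\vartheta)$, the set $\M_r$ is non-empty and the following hold.
\begin{enumerate}[label=(\alph*)]
\item For every $\theta\in\M_r$, there are arbitrarily small neighbourhoods of $\theta$ and of $\vartheta$ that $F$ and $G$ map submersively onto the same $r$-dimensional manifold. In particular, $\range DF(\theta)=\range DG(\vartheta)$.
\item For every $R$ as in \eqref{eq:post}, every $\tau>0$ and every continuous $\varphi$ of polynomial growth,
\[
\lim_{\gamma\to0^+}(\pi n\gamma)^{-r/2}\int_{\R^d}\varphi\,e^{-L_n/\gamma-R/\tau}\,\dd\theta=\int_{\M_r}\frac{\varphi\,e^{-R/\tau}}{\sqrt{\det_+J}}\,\dd\mathcal{H}^{d-r},
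\]
and the right-hand side is finite.
\end{enumerate}
\end{proposition}

Thus $\rho_{\gamma,\tau}$ converges to a \emph{cold posterior} $\rho_{0,\tau}$ on $\M_r$, in which the sharpness $\log\det J$ of \cite{pac} is replaced by $\log\det_+J$. With the Gaussian likelihood normalized, the marginal likelihood has order $\gamma^{-(n-r)/2}$. Condition (F) therefore holds exactly when $r=n$, and fails at every width once $n$ exceeds the number of teacher parameters. Letting $\tau\to0^+$ afterwards minimizes $R$ over the closure of $\M_r$, which need not contain $\theta^\star$.

To see where $\theta^\star$ arises, let both temperatures vanish together. For a ball $B$ centred on $\M$, the volume of $\{\theta\in B:L_n(\theta)\le t\}$ is asymptotic to a constant times $t^{\lambda(B)}\log^m(1/t)$ as $t\to0^+$, for some $\lambda(B),m\geq0$ \cite{watanabe,clr}. The limit $\lambda(\theta)$ of $\lambda(B)$ as $B$ shrinks to its centre $\theta$ is the \emph{local learning coefficient} of $L_n$. It equals $r/2$ on $\M_r$.

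\begin{proposition}[Order of Limits]\label{prop:order}
Suppose $\tau\to0$, $\gamma/\tau\to0$ and $\tau\log(1/\gamma)\to\kappa\in[0,\infty)$. Then $\rho_{\gamma,\tau}$ concentrates on the minimizers of $R+\kappa\lambda$ over $\M$.
\end{proposition}

The interpolator $\theta^\star$ corresponds to $\kappa=0$. The iterated limit lies at the opposite end of this family, where the rank takes priority over the regularizer.

\section{Exact Recovery}

Let the inputs $x_1,x_2,\dots$ be iid. Our sample bound involves two quantities, neither of which depends on the student.
\begin{itemize}[leftmargin=*]
\item \textbf{Identification time:} $n_\star=\min\{n:r_n=\sup_m r_m\}$, where $r_n$ is the rank of the teacher's Jacobian on the first $n$ inputs. Before this time, the teacher can be deformed without changing any label. The limiting rank is a version of the functional dimension of \cite{grigsby}.
\item \textbf{Pattern mass:} $q=\min_{\sigma\in\Sigma}\mathbb{P}(\text{the teacher has gates }\sigma\text{ at }x)$, where $\Sigma$ is the set of $\prod_l(k_l+1)$ gate patterns with at most one inactive neuron in each layer. For standard Gaussian inputs, $q$ depends on $W_1$ only through $W_1W_1^\top$, and so does not depend on $p$.
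\end{itemize}

\begin{assumption}
We impose the following conditions:
\begin{enumerate}[label=(\Alph*)]
\item the input distribution has a density and a finite second moment;
\item the teacher has $k_l\ge2$ neurons in every hidden layer;
\item $q>0$.
\end{enumerate}
\end{assumption}

Condition (C) is open in $\vartheta$. If the input density is positive, it holds whenever the teacher's $W_1$ has full row rank and, for each $l<H$, the columns of $W_{l+1}$ positively span $\R^{k_{l+1}}$ after any one is deleted. Indeed, one can then choose $z^H$ with the required signs and solve backwards for $z^{H-1},\dots,z^1,x$. This covers every two-layer teacher with linearly independent neurons. By Wendel's formula \cite{wendel}, it also covers teachers with independent centred Gaussian weights, $k_1\le p$ and $k_l\ge3k_{l+1}$, except with probability $\sum_{l<H}k_le^{-\Omega(k_l)}$.

We can now state our main result. All proofs are in Appendix~\ref{sec:app}.

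\begin{theorem}[Sample-Optimal Recovery at Every Width]\label{thm:deep}
Under the assumptions above:
\begin{enumerate}[label=(\roman*)]
\item For almost every teacher and every $0<\delta<1$, with probability at least $1-\delta$,
\begin{equation}\label{eq:zero}
\lim_{\tau\to0^+}\ \lim_{\gamma\to0^+}\ \E_{\theta\sim\rho_{\gamma,\tau}}L(\theta)=0
\end{equation}
simultaneously for all $n\ge n_\star+\lceil q^{-1}\log(|\Sigma|/\delta)\rceil$, all widths $h_l\ge k_l$ and all $\alpha_l>0$.
\item Fix any estimator, which may know the teacher's architecture and the input distribution. For almost every teacher, almost surely, its true risk is positive for every $n<n_\star$.
\end{enumerate}
\end{theorem}

The proof shows that $n_\star\ge k_1p$. Hence, for fixed teacher widths and fixed $q$, the ratio of the two sample sizes tends to one as $p\to\infty$. It also shows that \eqref{eq:zero} holds once each pattern in $\Sigma$ has been seen $p+2$ times, so both sample sizes are of order $p$.

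The conclusion does not extend to $\theta^\star$. Multiply all input coordinates except the first, $x^{(1)}$, by $\epsilon>0$, and divide the corresponding teacher weights by $\epsilon$. This leaves the labels, $n_\star$ and $q$ unchanged, so the guarantee of Theorem~\ref{thm:deep} is unaffected.

\begin{proposition}[Failure of the Minimum-Norm Interpolator]\label{prop:fail}
Assume (A), fix any $n$, and let $h_1\ge n$. Almost surely, any minimizers $\theta^\star_\epsilon$ of $R$ over $\M$ in the rescaled problems satisfy
\[
\liminf_{\epsilon\to0^+}L(\theta^\star_\epsilon)\ \ge\ \E\operatorname{Var}\big(g(x,\vartheta)\mid x^{(1)}\big).
\]
\end{proposition}

For Gaussian inputs, the additive term in Theorem~\ref{thm:deep} is typically exponential in the number of teacher neurons. For two-layer networks it can be replaced by one. Take the model without biases in its standard scaling,
\[
f(x,\theta)=\sum_{a=1}^h u_a(w_a\cdot x)_+,\qquad R(\theta)=\frac12\sum_{a=1}^h\big(p\|w_a\|^2+hu_a^2\big).
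\]
Let $x\sim\mathcal{N}(0,I_p)$, and let the teacher have $k$ neurons with independent weights $w_j^*\sim\mathcal{N}(0,I_p/p)$ and $u_j^*\sim\mathcal{N}(0,1/k)$. To study infinite width we keep the prior at $\tau=1$ and consider the clipped error
\[
\mathcal{E}(n,h)=\E\,\E_{\theta\sim\rho_{0,1}}\min\big\{1,(f(x,\theta)-g(x,\vartheta))^2\big\},
\]
where the outer expectation is over the teacher, the training inputs and the test input.

\begin{theorem}[One-Sample Transition]\label{thm:shallow}
There are absolute constants $c,C>0$ such that the following hold whenever $C\log p\le k\le cp$.
\begin{enumerate}[label=(\roman*)]
\item With probability at least $1-p^{-3}$, we have $n_\star=kp$, and \eqref{eq:zero} holds for all $n\ge kp+1$ and all $h\ge k$. The converse in Theorem~\ref{thm:deep}(ii) remains valid.
\item The error at infinite width satisfies
\[
\liminf_{h\to\infty}\mathcal{E}(n,h)\ge c\quad\text{if }n\le kp,\qquad\quad
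\limsup_{h\to\infty}\mathcal{E}(n,h)\le C\Big(\frac{\log k}{k}\Big)^3\quad\text{if }n\ge kp+1.
\]
\end{enumerate}
\end{theorem}

On the event in (i), the proof identifies the wide limit of the predictive distribution. It is a Gaussian process posterior with kernel
\begin{equation}\label{eq:kernel}
\mathcal{K}_{\mathcal{C}}(x,x')=\E\big[(w\cdot x)_+(w\cdot x')_+\mid w\in\mathcal{C}\big],\qquad w\sim\mathcal{N}(0,I_p/p).
\end{equation}
For $n\le kp$ we have $\mathcal{C}=\R^p$, which gives the usual kernel. For $n>kp$, the set $\mathcal{C}$ is a union of $k$ narrow cones around the teacher's neurons, and every student neuron lies in one of them. If the width is sent to infinity before $\gamma\to0^+$, the kernel is the usual one for all $n$ \cite{hron}. We show that its error stays above a constant for all $n\le p^2$, so the two limits do not commute.

\section{Discussion and Conclusions}

For ReLU networks, the limit underlying the IIC changes character when the teacher's NTK becomes singular. The student's parameter count plays no role in locating this boundary. Beyond it, the marginal likelihood diverges, and an ordinary Gaussian prior enforces a rank constraint. The regularizer then removes the remaining freedom. Together they recover the teacher from essentially as few samples as an estimator that knows its architecture.

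The results have clear limits. They concern noiseless labels and almost every teacher, and they give no rate in $\gamma$. The non-commutation of the limits shows that, at fixed $\tau$, the required $\gamma$ must tend to zero as the width grows. We make no claim that gradient descent or any efficient sampler reaches this regime. Finally, it remains open whether the additive term in Theorem~\ref{thm:deep} can be made polynomial in the widths of a random deep teacher.

\appendix
\section{Appendix}\label{sec:app}

Throughout, we discard the null set of teachers that have a zero parameter or are not regular. With the gates frozen, each preactivation is a nonzero polynomial in the parameters, and the Jacobian attains its maximal rank off a proper algebraic set. Hence the regular parameters of either network form an open set of full measure.

A \emph{rescaling} multiplies the incoming weights and bias of each hidden neuron by a positive number, and divides its outgoing weights by that number. It preserves the function computed, regularity and the Jacobian rank. Let $R_0$ be the infimum of $R$ over rescalings of the teacher, computed with the student's $\alpha_l$.

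\subsection{The cold limit}

\begin{proof}[Proof of Proposition \ref{prop:cold}]
We first show that
\begin{equation}\label{eq:inf}
\M_r\neq\emptyset\qquad\text{and}\qquad\inf_{\M_r}R\le R_0.
\end{equation}
Pad a rescaled teacher with neurons that have zero weights and a small negative bias. Near the resulting parameter, $F=G\circ\Pi$ for a coordinate projection $\Pi$, so this parameter lies in $\M_r$. In the model without biases, instead replace one neuron $(u,w)$ by $m=h-k+1$ copies of $(u,w)/\sqrt m$, which does not change $R$. Again $F=G\circ\Pi$ locally, where the submersion $\Pi$ merges the copies into the neuron $(\sum u_a,\ \sum u_aw_a/\sum u_a)$. This proves \eqref{eq:inf}.

By the constant rank theorem, the regular teachers of rank $r$ are covered by countably many open sets, each mapped submersively by $G$ onto an embedded analytic $r$-manifold $V$ of finite volume. Submersions pull null sets back to null sets. It therefore suffices to prove (a) and (b) for $\mathcal{H}^r$-almost every $y$ in one such $V$. Likewise, cover each $\Theta_s$ by countably many open sets that $F$ maps submersively onto embedded analytic $s$-manifolds $V'$.

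(a) Let $\dim V'=r$. Locally, $V\cap V'$ is the zero set in $V$ of an analytic map. On a connected chart, such a set is either everything or null. So $V$ and $V'$ coincide near almost every point of $V\cap V'$. There are countably many $V'$, and submersions are open maps, which gives (a).

(b) For an integrable $\psi\ge0$, let $\mu_\psi$ be the image of $\psi\,\dd\theta$ under $F$. The contribution of $\Theta_s$ to $\mu_\psi$ is carried by an $\mathcal{H}^r$-null set if $s<r$, and gives no mass to $V$ if $s>r$. By the coarea formula on $\Theta_r$, the absolutely continuous part of $\mu_\psi$ with respect to $\mathcal{H}^r|_V$ therefore has density
\[
I_\psi(y)=\int_{F^{-1}(y)\cap\Theta_r}\psi\,({\det}_+J)^{-1/2}\,\dd\mathcal{H}^{d-r}.
\]
The differentiation theorem for Radon measures \cite[\S1.6]{eg} gives, for almost every $y\in V$,
\[
\lim_{t\to0^+}t^{-r}\mu_\psi(B(y,t))=\frac{\pi^{r/2}}{\Gamma(1+r/2)}I_\psi(y)<\infty.
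\]
Since $\mu_\psi$ is finite, $t^{-r}\mu_\psi(B(y,t))$ is then bounded over all $t>0$. By dominated convergence,
\[
(\pi n\gamma)^{-r/2}\int\psi\,e^{-L_n/\gamma}\,\dd\theta=(\pi n\gamma)^{-r/2}\int_0^\infty e^{-u}\mu_\psi\big(B(y,\sqrt{n\gamma u})\big)\,\dd u\ \longrightarrow\ I_\psi(y).
\]
Apply this to $\psi=\chi e^{-\|\theta\|^2/m}$, where $m\in\mathbb{N}$, and $\chi$ is either $1$ or belongs to a countable dense set of nonnegative continuous functions vanishing at infinity. By uniform approximation, outside a single null set of $y$ the convergence holds for all continuous $\chi$ vanishing at infinity. Every $\varphi e^{-R/\tau}$ has this form for large $m$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:order}]
Set $I=R+\kappa\lambda$ on $\M$ and $I=\infty$ elsewhere. Since $F$ is locally Lipschitz, $\lambda\le d/2$ on $\M$. Since $\lambda(\theta)\ge\lambda(B)$ whenever $\theta$ lies in the open ball $B$, the function $I$ is lower semicontinuous, and it attains its finite minimum. For every $\theta$, both the upper and the lower limit of
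\[
-\tau\log\int_{B(\theta,\epsilon)}e^{-L_n/\gamma-R/\tau}
\]
tend to $I(\theta)$ as $\epsilon\to0$. On $\M$ this follows from the continuity of $R$ and from $\int_Be^{-L_n/\gamma}=\gamma^{\lambda(B)+o(1)}$. Off $\M$ it follows from $\tau/\gamma\to\infty$. The region $\{R>M\}$ contributes at most $e^{-M(1/\tau-1)}\int e^{-R}$, which is negligible if $M>\min I$. Remove an open neighbourhood of the minimizers of $I$ from $\{R\le M\}$. The compact remainder is covered by finitely many balls, each of exponentially small posterior mass.
\end{proof}

\subsection{Deep networks}

Call $x_i$ \emph{redundant} if row $i$ of $DG(\vartheta)$ is a linear combination of the other rows, or equivalently if $e_i\notin\range DG(\vartheta)$. Combined with Proposition~\ref{prop:cold}, the first lemma says that at a redundant input the student matches the teacher's slope as well as its value.

\begin{lemma}\label{lem:slope}
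For almost every $X=(x_1,\dots,x_n)$, the following holds for all $\theta,\vartheta$ with $F(\theta)=G(\vartheta)$ and no hidden preactivation vanishing on $X$. If $e_i\notin\range DF(\theta)+\range DG(\vartheta)$, then $f(\cdot,\theta)=g(\cdot,\vartheta)$ near $x_i$.
\end{lemma}

\begin{proof}
The triples $(\theta,\vartheta,X)$ with $F=G$ and no vanishing hidden preactivation form a semialgebraic set. It is a finite union of smooth manifolds \cite[\S2.9]{bcr}. By Sard's theorem, almost every $X$ is a regular value of the projection to $X$ from each of them. At any triple above such an $X$, a motion of $x_i$ alone, in any direction $v$, therefore lifts to a tangent vector. Differentiating $F-G=0$ along it gives
\[
DF\,\dot\theta-DG\,\dot\vartheta+\big\langle\nabla_xf(x_i,\theta)-\nabla_xg(x_i,\vartheta),v\big\rangle\,e_i=0.
\]
The hypothesis on $e_i$ forces the inner product to vanish for every $v$. Both networks are affine near $x_i$ and agree at $x_i$, so they agree nearby.
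\end{proof}

Next we define what it means for a student to contain the teacher. Suppose we are given disjoint non-empty \emph{blocks} $A_{l,1},\dots,A_{l,k_l}$ of student neurons in each layer, which are singletons for $l<H$. Delete all other neurons. For $a\in A_{H,j}$, let $u_a$ be its output weight, and let $\xi_a$ be the vector of its remaining incoming weights and its bias. Replace each block $A_{H,j}$ by one neuron $(\bar u_j,\bar\xi_j)$ with
\[
\bar u_j\bar\xi_j=\sum_{a\in A_{H,j}}u_a\xi_a,\qquad\alpha_{H+1}\bar u_j^2=\alpha_H\|\bar\xi_j\|^2,
\]
giving $\bar u_j$ the sign of the teacher's $j$th output weight. Call the result the \emph{core} $\bar\theta$. We say that $\theta$ \emph{contains the teacher} if, for some choice of blocks,
\begin{itemize}
\item the core is a rescaling of $\vartheta$, and
\item for each $j$, there is a training input at which the teacher's neuron $(H,j)$ and all neurons of $A_{H,j}$ are active.
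\end{itemize}

\begin{lemma}\label{lem:norm}
If the conclusions of Proposition~\ref{prop:cold} hold and every $\theta\in\M_r$ contains the teacher, then \eqref{eq:zero} holds.
\end{lemma}

\begin{proof}
For each block in the last hidden layer,
\begin{equation}\label{eq:amgm}
\frac12\sum_a\big(\alpha_{H+1}u_a^2+\alpha_H\|\xi_a\|^2\big)\ge\sqrt{\alpha_H\alpha_{H+1}}\sum_a\|u_a\xi_a\|\ge\sqrt{\alpha_H\alpha_{H+1}}\,\Big\|\sum_au_a\xi_a\Big\|,
\end{equation}
and the right-hand side is the cost of the merged neuron. Hence $R(\theta)\ge R(\bar\theta)\ge R_0$ on $\M_r$. By \eqref{eq:inf}, $\inf_{\M_r}R=R_0$.

Let $\theta$ be a limit of points of $\M_r$, with $R(\theta)=R_0$. Pass to a subsequence along which the blocks and the training inputs in the definition are fixed. The rescalings of $\vartheta$ with bounded $R$ form a compact set, because the products of weights along input--output paths are fixed and nonzero. So the core of $\theta$ is again a rescaling of $\vartheta$, and $R(\theta)=R(\bar\theta)$. It follows that all deleted parameters vanish and that equality holds in \eqref{eq:amgm}. Each $\xi_a$ with $a\in A_{H,j}$ is then a multiple of $\bar\xi_j$. The multiple is nonnegative, since at some training input neuron $a$ has nonnegative preactivation and the merged neuron has positive preactivation. Merging therefore does not change the function, and $f(\cdot,\theta)=g(\cdot,\vartheta)$ everywhere.

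The risk $L$ is continuous and of polynomial growth. By compactness, for each $\epsilon>0$ there is $\eta>0$ such that $L\le\epsilon$ on $\M_r\cap\{R\le R_0+2\eta\}$. Let $\nu=(\det_+J)^{-1/2}\mathcal{H}^{d-r}|_{\M_r}$. For $\tau<1$, Proposition~\ref{prop:cold}(b) gives
\[
\lim_{\gamma\to0^+}\E_{\rho_{\gamma,\tau}}L\ \le\ \epsilon+\frac{e^{-(R_0+2\eta)(1/\tau-1)}\int Le^{-R}\,\dd\nu}{e^{-(R_0+\eta)/\tau}\,\nu(R<R_0+\eta)}.
\]
The integral is finite and the denominator is positive, so the last term tends to zero with $\tau$.
\end{proof}

\begin{lemma}[Rigidity]\label{lem:rigid}
Consider networks with biases and $k_l\ge2$, and suppose the conclusions of Proposition~\ref{prop:cold} and Lemma~\ref{lem:slope} hold. If each $\sigma\in\Sigma$ is the teacher's gate pattern at some redundant input $x_\sigma$, then every $\theta\in\M_r$ contains the teacher.
\end{lemma}

\begin{proof}
A \emph{path from layer $l$} is a tuple of neurons $\bj=(j_l,\dots,j_H)$. It is empty if $l=H+1$, and \emph{full} if $l=1$. For the teacher, let $\omega_\bj$ be the product of the weights from $j_l$ along $\bj$ to the output. Put $\beta_\bj=\omega_\bj b_l[j_l]$ and $\beta_\emptyset=b_{H+1}$, and for full paths put $v_\bj=\omega_\bj W_1[j_1,\cdot]$. Write $\sigma_\bj=\sigma^l_{j_l}\cdots\sigma^H_{j_H}$ for the product of the gates along $\bj$. On the region with pattern $\sigma$,
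\begin{equation}\label{eq:paths}
g(x,\vartheta)=\sum_{\bj\text{ full}}\sigma_\bj\,v_\bj\cdot x+\sum_{\bj}\sigma_\bj\,\beta_\bj.
\end{equation}
The set $\Sigma$ is the product over layers of $\{\mathbf1,\mathbf1-e_1,\dots,\mathbf1-e_{k_l}\}$. The functions $1,\sigma^l_1,\dots,\sigma^l_{k_l}$ form a basis on the $l$th factor. Hence the monomials with at most one gate from each layer form a basis of the functions on $\Sigma$.

\emph{Step 1: the two networks satisfy the same relations.} Fix $\theta\in\M_r$. Let $t_a(\sigma)$ be the gate of student neuron $a$ at $x_\sigma$, and let $t_\ba$ be the product of these gates along a student path $\ba$. Freeze all gates. Let $\Psi^*(\vartheta')$ be the list, over $\sigma\in\Sigma$, of the slopes and intercepts in \eqref{eq:paths}, and let $\Psi(\theta')$ be the corresponding list for the student. Both are polynomial maps on their entire parameter spaces.

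Take neighbourhoods $U$ of $\theta$ and $U^*$ of $\vartheta$ as in Proposition~\ref{prop:cold}(a). Choose them so small that no gate changes and every $x_\sigma$ stays redundant. If $\theta'\in U$ and $\vartheta'\in U^*$ have the same image, their Jacobians have the same range, and Lemma~\ref{lem:slope} gives $\Psi(\theta')=\Psi^*(\vartheta')$. Thus $\Psi(\theta)=\Psi^*(\vartheta)$ and $\Psi(U)=\Psi^*(U^*)$. A polynomial that vanishes on an open set vanishes identically. Consequently, \emph{a polynomial vanishes on the range of $\Psi$ if and only if it vanishes on the range of $\Psi^*$}.

The coefficients of different paths are different monomials in the parameters. Considering linear relations among the slopes, and among the intercepts, we obtain two identities between spaces of functions on $\Sigma$:
\begin{equation}\label{eq:spans}
\spn\{t_\ba:\ba\text{ full}\}=\spn\{\sigma_\bj:\bj\text{ full}\},\qquad\spn\{t_\ba:\text{all }\ba\}=\spn\{\sigma_\bj:\text{all }\bj\}.
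\end{equation}

\emph{Step 2: for a full path $\ba$, the function $t_\ba$ is zero or a single $\sigma_\bj$.} Suppose a linear form $\sum_jc_js_j$ takes values in $\{0,1\}$ at $s=\mathbf1$ and at each $s=\mathbf1-e_j$. If $\sum_jc_j=1$, then every $c_j\in\{0,1\}$, so $c$ is a coordinate vector. If $\sum_jc_j=0$, then every $c_j\in\{0,-1\}$, so $c=0$.

Now let $\chi=\sum_j\sigma^1_j\chi_j(\sigma^2,\dots,\sigma^H)$ be a $\{0,1\}$-valued element of the first space in \eqref{eq:spans}. By the previous paragraph, each $\chi_j$ is $\{0,1\}$-valued, and at most one of them is nonzero at any point. By induction on the number of layers, each $\chi_j$ is zero or a monomial. All monomials equal $1$ at the all-active pattern, so at most one $\chi_j$ is nonzero. This proves the claim.

\emph{Step 3: the gates of individual neurons.} Let $A_l$ be the set of student neurons in layer $l$ that are active at some $x_\sigma$. Since $k_l\ge2$, each $\sigma$ has an active full teacher path. By \eqref{eq:spans}, it also has an active full student path. Any neuron active at $x_\sigma$ thus lies on an active full path, and by Step 2 it is active at the all-active pattern. So for every $\ba\in A=A_1\times\dots\times A_H$ we have $t_\ba=\sigma_{\Pi(\ba)}$ for some full path $\Pi(\ba)$. The map $\Pi$ is onto, by \eqref{eq:spans} and linear independence.

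Let $A_{l,j}$ be the set of neurons in $A_1\cup\dots\cup A_H$ that are inactive at the pattern in which only the teacher's neuron $(l,j)$ is off. Then $\Pi(\ba)_l=j$ if and only if $\ba$ meets $A_{l,j}$. For fixed $l$, these $k_l\ge2$ sets are non-empty, and every path in $A$ meets exactly one of them. Any two neurons of $A_1\cup\dots\cup A_H$ in different layers lie on a common path in $A$. Hence $A_{l,1},\dots,A_{l,k_l}$ lie in a single student layer $\phi(l)$, and they partition $A_{\phi(l)}$.

For a neuron $a\in A_1\cup\dots\cup A_H$, put $t'_a(\sigma)=\prod_{(l,j):\,a\in A_{l,j}}\sigma^l_j$. The products of $t$ and of $t'$ agree along every path in $A$. At each $\sigma$, the paths with product $1$ form a non-empty Cartesian product, which determines its factors. Therefore $t_a=t'_a$.

It follows that each nonzero gate product along a student path from layer $m$ is a monomial involving exactly the teacher layers $\phi^{-1}(\{m,\dots,H\})$. By the second identity in \eqref{eq:spans}, these $H+1$ nested sets, for $1\le m\le H+1$, include all $H+1$ sets $\{l,\dots,H\}$. So $\phi$ is the identity. Thus $A_{l,j}$ lies in layer $l$, and its neurons have gate $\sigma^l_j$.

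\emph{Step 4: the blocks are singletons for $l<H$.} For any $\theta'$, the list $\Psi(\theta')$ now has the form \eqref{eq:paths}. Its coefficients $\tilde v_\bj$ and $\tilde\beta_\bj$ are the sums of the student's path coefficients over the paths through the blocks indexed by $\bj$, and they are linear functions of $\Psi(\theta')$.

Fix $l<H$ and $j$. Take two paths $\bj,\bj'$ from layer $l$ that start at $j$ and differ in layer $l+1$. Extend them to full paths $\mathbf{i}\bj$ and $\mathbf{i}\bj'$ by a common prefix $\mathbf{i}$, which is empty if $l=1$. Every teacher satisfies $v_{\mathbf{i}\bj}\beta_{\bj'}=v_{\mathbf{i}\bj'}\beta_\bj$. By Step 1, for all $\theta'$,
\[
\tilde v_{\mathbf{i}\bj}\,\tilde\beta_{\bj'}=\tilde v_{\mathbf{i}\bj'}\,\tilde\beta_\bj.
\]
Suppose $A_{l,j}$ contains two neurons $a\ne a'$. Choose a full student path through $a$ and the blocks of $\mathbf{i}\bj$, and a student path from $a'$ through the blocks of $\bj'$. Let $\theta'$ equal $1$ on the weights of these two paths, on one input weight of the first, and on the bias of $a'$, and let it vanish elsewhere. Then $\tilde v_{\mathbf{i}\bj}\ne0$ and $\tilde\beta_{\bj'}\ne0$, whereas $\tilde\beta_\bj=0$. This is a contradiction.

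\emph{Step 5: the core is a rescaling.} Since $\Psi(\theta)=\Psi^*(\vartheta)$, the core has the same coefficients $v_\bj,\beta_\bj$ as the teacher, and these are nonzero. Let $c_{l,j}\neq0$ be the ratio of the core's bias to the teacher's bias at neuron $(l,j)$, and set $c=1$ at the inputs and the output. Dividing the coefficient of a path by that of the path with its first neuron removed, and dividing $v_\bj$ by $\beta_\bj$, gives
\[
\bar W_l[j,i]=c_{l,j}W_l[j,i]/c_{l-1,i},\qquad1\le l\le H+1.
\]
The choice of sign for $\bar u_j$ gives $c_{H,j}>0$. At the input with the all-active pattern, the active student neurons are exactly those in the blocks. By induction on $l<H$, the student's preactivation at $(l,j)$ is there $c_{l,j}$ times the teacher's. Both are positive, so $c_{l,j}>0$. The same input verifies the second condition in the definition.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:deep}]
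(i) There are countably many sample sizes and architectures. By Fubini's theorem, for almost every teacher the conclusions of Proposition~\ref{prop:cold} and Lemma~\ref{lem:slope} hold almost surely for all of them. Almost surely, $\sup_mr_m$ equals the dimension of the linear span of the support of $\nabla_\vartheta g(x,\vartheta)$. Hence $n_\star$ is a finite stopping time. The inputs after it are iid, and each of them is redundant. The next $m$ inputs miss some pattern of $\Sigma$ with probability at most $|\Sigma|e^{-qm}$. Lemmas~\ref{lem:rigid} and~\ref{lem:norm} complete the proof.

(ii) Fix $n<n'$ and the first $n'$ inputs, and write $G_n$ and $G_{n'}$ for the two label maps. Consider the open set of regular teachers with $r_n<r_{n'}$. The estimator is constant on each fibre of $G_n$. Within that fibre, the teachers for which it predicts $y_{n+1},\dots,y_{n'}$ correctly lie in a single fibre of $G_{n'}$, which has smaller dimension. By Fubini's theorem in constant-rank coordinates, these teachers form a null set. An estimator with zero true risk predicts these labels correctly almost surely, and $n<n_\star$ means that $r_n<r_{n'}$ for some $n'$. Integrating over the inputs, and over any randomness in the estimator, proves (ii).

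Two further claims were made after the theorem. First, by \eqref{eq:paths} and (C), a perturbation of $W_1$ with no first-order effect on $g$ almost surely leaves every $v_\bj$ unchanged, and so is zero. Hence $n_\star\ge k_1p$. Second, $\nabla_\vartheta g$ is affine in $x$ on each region, so one of any $p+2$ inputs with the same pattern is redundant.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:fail}]
The first coordinates of the inputs are almost surely distinct. Hence $n$ first-layer neurons reading only that coordinate can interpolate the labels. Each later layer can pass the result on through one neuron with a large bias. This interpolator does not depend on $\epsilon$, so $R(\theta^\star_\epsilon)$ is bounded, and $f(\cdot,\theta^\star_\epsilon)$ is $\Lambda$-Lipschitz with $\Lambda$ independent of $\epsilon$. In the original coordinates, its prediction is within $\Lambda\epsilon\|x\|$ of a function of $x^{(1)}$. Every such function has risk at least $\E\operatorname{Var}(g\mid x^{(1)})$.
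\end{proof}

\subsection{Two-layer networks}

Let $n_0=kp+1$, and let $s_i\in\{0,1\}^k$ be the vector of teacher gates at $x_i$. Taking $C$ large and $c$ small ensures that $k$ and $p$ are large. The next lemma adapts counting arguments of Odlyzko \cite{odlyzko}.

\begin{lemma}\label{lem:event}
With probability at least $1-p^{-3}$, all of the following hold.
\begin{enumerate}[label=(E\arabic*)]
\item Every subspace of $\R^k$ of dimension $j<k$ contains at most $jp$ of $s_1,\dots,s_{n_0}$.
\item If $v\cdot s_i\in\{0,1\}$ for all $i\le n_0$, then $v$ has at most one nonzero entry.
\item Every $w\ne0$ has $w\cdot x_i>0$ for some $i\le n_0$. Any two nonzero vectors with the same gates on $x_1,\dots,x_{n_0}$ make an angle of at most $\epsilon=C'\log k/k$, where $C'$ is an absolute constant.
\end{enumerate}
\end{lemma}

\begin{proof}
Except with probability $e^{-\Omega(p)}$, the Gram matrix of the $w_j^*$ has condition number at most $1.01$ \cite[\S4.6]{vershynin}. Fix such a teacher. Its preactivation vector is distributed as a multiple of $\zeta+\mu$, where $\zeta\sim\mathcal{N}(0,I_k)$ and $\mu$ is an independent centred Gaussian with covariance at most $0.01I_k$. Given $\mu$, the gates are independent. Gate $i$ takes each value with probability between $\Phi(-|\mu_i|)$ and $\Phi(|\mu_i|)$, where $\Phi$ is the normal distribution function.

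On a subspace $E$ of dimension $j$, some $k-j$ coordinates are determined by the others. Since $\Phi(|t|)\le\frac12+0.4|t|\le\frac12e^{0.1+1.6t^2}$,
\begin{equation}\label{eq:sub}
\mathbb{P}(s\in E)\le\big(\tfrac12e^{0.1}(1-0.032)^{-1/2}\big)^{k-j}\le0.6^{k-j}.
\end{equation}
If $v_1,v_2\ne0$, the four choices of the first two gates give at least three different values of $v\cdot s$. Thus, for any $v$ with two nonzero entries,
\begin{equation}\label{eq:two}
\mathbb{P}(v\cdot s\notin\{0,1\})\ge\E\,\Phi(-|\mu_1|)\Phi(-|\mu_2|)\ge\tfrac14-0.2\,\E(|\mu_1|+|\mu_2|)\ge0.2.
\end{equation}

By \eqref{eq:sub}, (E1) fails for $j=0$ with probability at most $n_00.6^k\le p^{-4}$. Otherwise, a violating subspace of least dimension $j\ge1$ is spanned by $j$ of the $s_i$ and contains at least $m=j(p-1)$ others. Put $j'=\min(j,k-j)$. Then $p-1\le\min(m,n_0-m)\le2pj'$ and $(k-j)m\ge kpj'/4$. So the probability of such a subspace is at most
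\[
n_0^j\binom{n_0}{m}0.6^{(k-j)m}\le n_0^k\big(9k^2\,0.6^{k/4}\big)^{pj'}\le e^{-p}.
\]
Under (E1), the $s_i$ span $\R^k$. A vector violating (E2) is then determined by its values on $k$ linearly independent $s_i$. By \eqref{eq:two}, such a vector exists with probability at most $(2n_0)^k0.8^{n_0-k}\le e^{-p}$.

Finally, half-spaces through the origin and their pairwise symmetric differences form a class of VC dimension $\mathcal{O}(p)$. By the $\epsilon$-net theorem \cite{behw}, except with probability $e^{-p}$ the $n_0$ inputs meet every member whose mass exceeds a sufficiently large constant times $\log k/k$. The mass of a symmetric difference is the angle divided by $\pi$, which gives (E3).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:shallow}]
\emph{The tangent space.} For $t\in\{0,1\}^n$, let $T_t=\{(t_i\,v\cdot x_i)_{i=1}^n:v\in\R^p\}$. At a regular parameter of either network, the range of the Jacobian is the sum of the spaces $T_t$ over the gate vectors $t$ of its neurons. This is immediate when no output weight vanishes, and follows in general because the rank is locally constant. Write $T=\range DG(\vartheta)$, and let $B$ be the $n\times k$ matrix with rows $s_i$.

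Rado's theorem \cite{rado,lovasz} states that generic vectors chosen from subspaces $E_1,\dots,E_n$, one from each, have rank $\min_{I\subseteq[n]}(n-|I|+\dim\sum_{i\in I}E_i)$. Apply it to the rows $s_i\otimes x_i\in s_i\otimes\R^p$. Almost surely,
\begin{equation}\label{eq:rado}
\dim T=\min_{I\subseteq[n]}\big(n-|I|+p\rank B_I\big),
\end{equation}
where $B_I$ consists of the rows in $I$. The dependence of $B$ on the inputs is harmless, since the formula holds almost surely for all binary matrices at once.

Work on the event of Lemma~\ref{lem:event}. If $n\le kp$, then (E1) gives $|I|\le p\rank B_I$ for all $I$, so $T=\R^n$. If $n>kp$ and $\rank B_I=j<k$, then $n-|I|\ge n_0-jp$, so the corresponding term in \eqref{eq:rado} exceeds $kp$. The minimum is therefore $kp$, and it is attained only at $I=[n]$. In particular, $n_\star=kp$.

\emph{Proof of (i).} Let $n>kp$, and suppose $T_t\subseteq T$. Appending the column $t$ to $B$ does not change the minimum in \eqref{eq:rado}. No term can decrease, so the term $I=[n]$ is unchanged, and $t$ lies in the column space of $B$. By (E2), $t$ is zero or a column of $B$. By (E3), zero is not the gate vector of any $w\neq0$.

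Let $\mathcal{C}_j$ be the open cone of vectors having the same signs as $w_j^*$ on the training inputs. By Proposition~\ref{prop:cold}(a), every neuron of every $\theta\in\M_r$ lies in some $\mathcal{C}_j$. Since $\dim T=kp$, the map $(v_1,\dots,v_k)\mapsto(\sum_js_{ij}\,v_j\cdot x_i)_{i=1}^n$ is injective. Interpolation therefore forces
\[
\sum_{a:\,w_a\in\mathcal{C}_j}u_aw_a=u_j^*w_j^*,\qquad j=1,\dots,k.
\]
So $\theta$ contains the teacher, and Lemma~\ref{lem:norm} gives \eqref{eq:zero}. The proof of Theorem~\ref{thm:deep}(ii) applies without change.

\emph{The wide limit.} Condition on the training inputs and on $B$. If $n\le kp$, suppose that $T=\R^n$, and set $\mathcal{C}=\R^p$. If $n>kp$, suppose that (E1)--(E3) hold, and set $\mathcal{C}=\bigcup_j\mathcal{C}_j$. The excluded cases have probability at most $p^{-3}\le k^{-3}$.

Let $Q_h$ be the prior conditioned on $\range DF=T$. By the coarea formula and Proposition~\ref{prop:cold}, $\rho_{0,1}$ is the conditional law of $Q_h$ given $F=y$. Let $Q_h'$ be the prior conditioned on all $w_a$ lying in $\mathcal{C}$. Under $Q_h'$, each teacher gate vector is realized by some student neuron with probability tending to one as $h\to\infty$. So the total variation distance between $Q_h$ and $Q_h'$ tends to zero.

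Fix a test input $x$. Under $Q_h'$, given the $w_a$, the vector $(F(\theta),f(x,\theta))$ is a centred Gaussian. Its covariance converges almost surely to the Gram matrix of \eqref{eq:kernel}, and its range is contained in the range of that matrix. By Scheff\'e's lemma, the law of this vector converges in total variation to the corresponding Gaussian. In the limit, $F$ has a positive density on $T$, because the cones $\mathcal{C}_j$ are open.

It follows that the conditional law of $f(x,\theta)$ given $F=y$ converges in total variation to the Gaussian process posterior, in probability under any law of $y$ with a density on $T$. The teacher's labels have such a law, given the inputs and $B$. Since the clipped loss is bounded, it remains to bound the error of this Gaussian process posterior.

\emph{Proof of (ii) for $n>kp$.} Let $\nu_j$ be $\mathcal{N}(0,I_p/p)$ conditioned on $\mathcal{C}_j$, and let $m_j=\mathbb{P}(w\in\mathcal{C}_j\mid w\in\mathcal{C})$. The process with kernel \eqref{eq:kernel} can be written as
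\[
f(x)=\sum_j\sqrt{m_j}\,Z_j\big(w\mapsto(w\cdot x)_+\big),
\]
where the $Z_j$ are independent isonormal processes on $L^2(\nu_j)$. Its value at $x_i$ is $\sum_js_{ij}\,v_j\cdot x_i$, with $v_j=\sqrt{m_j}\,Z_j(w\mapsto w)\in\R^p$. By injectivity, conditioning on the labels means conditioning on $v_j=u_j^*w_j^*$ for all $j$.

Let $\Delta_j(\cdot,x)$ be the residual of $w\mapsto(w\cdot x)_+$ after projection onto the linear functions in $L^2(\nu_j)$. Under the posterior,
\[
f(x)-g(x,\vartheta)=\sum_j\sqrt{m_j}\,Z_j(\Delta_j(\cdot,x))-\sum_ju_j^*\Delta_j(w_j^*,x),
\]
and the first sum is unaffected by the conditioning. Given the inputs and $B$, the $w_j^*$ have laws $\nu_j$, and the $u_j^*$ are independent of them and of each other, with law $\mathcal{N}(0,1/k)$. The mean squared error is therefore
\[
\sum_j(m_j+1/k)\,\E_x\|\Delta_j(\cdot,x)\|^2_{L^2(\nu_j)}.
\]
Fix $w'\in\mathcal{C}_j$, and compare the projection with the linear function $w\mapsto(w\cdot x)\mathbf1\{w'\cdot x>0\}$. This differs from $(w\cdot x)_+$ only when $w$ and $w'$ disagree at $x$, and then by $|w\cdot x|$. By (E3) and polar coordinates in the plane of $w$ and $w'$, the mean square of the difference over $x$ is at most
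\[
\frac2\pi\|w\|^2\int_0^\epsilon\sin^2t\,\dd t\le\|w\|^2\epsilon^3.
\]
Since $\mathcal{C}_j$ is a cone, $\E_{\nu_j}\|w\|^2=1$. The mean squared error is thus at most $2\epsilon^3$.

\emph{Proof of (ii) for $n\le kp$.} We bound the error of the usual Gaussian process for every $n\le p^2$. With $\hat x=x/\|x\|$, its kernel is $p^{-1}\|x\|\|x'\|\,\psi(\hat x\cdot\hat x')$, where \cite{cho}
\[
\psi(t)=\frac{\sqrt{1-t^2}+t(\pi-\arccos t)}{2\pi}=\sum_{m\ge0}c_mt^m.
\]
Since $\psi''(t)=(2\pi)^{-1}(1-t^2)^{-1/2}$, all $c_m\ge0$ and $c_6>0$. The process is a sum of independent components, one for each $m$. Revealing all components except $m=6$ can only reduce the posterior variance. So the posterior variance at $x$ is at least
\[
c_6\,p^{-1}\|x\|^2\big(1-\|\mathsf{P}\hat x^{\otimes6}\|^2\big),
\]
where $\mathsf{P}$ is the orthogonal projection onto the span of the $\hat x_i^{\otimes6}$.

By Schur's test, the second moment matrix of $\hat x^{\otimes6}$ has operator norm at most $\E(\hat x\cdot\hat x')^6\le15p^{-3}$. Hence $\E_x\|\mathsf{P}\hat x^{\otimes6}\|^2\le15np^{-3}\le15/p$. For large $p$, the posterior variance is therefore at least $c_6/4$ with probability at least $1/2$ over $x$. The expected clipped squared distance between such a Gaussian variable and any fixed number is bounded below by an absolute constant. The same bound holds when $\gamma>0$, since observation noise only increases the posterior variance.
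\end{proof}

\end{document}
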